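# Minimax and Instance-Optimal Regret of Correlated Age-of-Information Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports to a monitor over one of $K$ channels whose outcomes are known functions of a common hidden state. The distribution of that state is unknown. We determine the minimax Age-of-Information (AoI) regret of this system at every horizon, up to absolute constants. If the table of outcomes has rank at most $r$ and the best channel succeeds with probability $\mu^*\le 1/2$, this regret is of order
$$\min\Big\{\mu^*T^3,\ \ T^2,\ \ \frac{r^2}{\mu^{*2}}+\sqrt{\frac{rT\log(eK/r)}{\mu^{*3}}}\Big\}.$$
One policy attains this rate without knowing $T$ or $\mu^*$. It also has a finite-time logarithmic bound that scales with the rank and does not involve the worst channel. A second policy attains the optimal coefficient of $\log T$ on every instance, and has bounded regret whenever that coefficient is zero. No horizon-free policy can have the guarantees of both.

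## I. Introduction

In millimeter-wave links, one obstacle can block many frequency channels at once. A few propagation conditions may therefore determine the behavior of a large number of channels.

For monitoring and control, a natural measure of performance is the Age-of-Information (AoI), the time since the last delivered update. Unlike throughput, it penalizes an outage by the square of its length.

Juneja, Fatale and Moharir [1] posed channel selection in this setting as a correlated bandit problem. They proved an $O(C\log T)+O(1)$ bound on AoI regret, where $C$ is the number of competitive sub-optimal channels, and an $\Omega(\log T)$ bound when some channel is strictly competitive.

These results leave several gaps. The number $C$ can be exponential in the number of hidden states. The upper bound diverges as the success probability $\mu_{\min}$ of the worst channel tends to zero. The coefficients of $\log T$ do not match. When there are competitive channels but no strictly competitive ones, even the order of growth is undetermined.

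### A. Our Contributions

*Minimax AoI regret at every horizon:* Our main result is a pair of bounds that match jointly in $T$, $K$, $r$ and $\mu^*$, with no logarithmic gap (Theorems 1 and 3). They exhibit a start-up cost $r^2/\mu^{*2}$ that does not depend on the number of channels.

*A finite-time logarithmic bound:* With a unique best channel and smallest gap $\Delta_{\min}$, the same policy has AoI regret $O(r\log(KT)/\Delta_{\min}^2+r^2/\mu^{*2})$ (Theorem 3).

*Exact asymptotics:* We determine the optimal coefficient of $\log T$ and the instances that admit bounded regret. Ties, zero pseudo gaps and channels that never work are all allowed (Theorems 2 and 4).

### B. Related Work

AoI bandits, and the idea of exploring only when the age is low, are due to [2]. The correlated model comes from [3], [4]. Bounded AoI regret is obtained in [5] for a different system, with random packet arrivals. Conversions from reward regret to AoI regret appear in [1], [2] and, for drifting channels, in [6]. These conversions need all success probabilities to be bounded away from zero.

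The optimal logarithmic reward regret of a structured bandit is described by the Graves–Lai program [7]. It is approached under regularity assumptions in [8], [9], and bounded reward regret is studied in [9]–[11]. The lower bound in Theorem 2 adapts the argument of [7]. The policy of Theorem 4 combines the test-then-explore pattern of [8], the cumulative tracking of [12], and the idea from [2] above.

Correlated bandits are also linear bandits. We use the estimator and design-based exploration of [13]. Tsallis regularization with a tuned exponent is used in [14], [15], and reward regret bounds with a factor of the form $\log(K/r)$ appear in [14], [16]. These bounds do not control the squared lengths of outages. To do so, we update only at deliveries and add a backup channel that limits the cost of early outages. Our lower bound uses DeVore's set system [17] inside a standard product construction [18], and our stopping rule is a betting test as in [19].

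## II. Setting

### A. Correlated Bandit Model

The hidden states $X_1,X_2,\dots$ are i.i.d. on a finite set. In slot $t$ the scheduler picks a channel $k_t\in[K]$, where $K\ge2$, and observes only $Y_{k_t}(X_t)\in\{0,1\}$. The value 1 is a *delivery*. The table $Y=(Y_k(x))$ is known.

An instance is described by its success probabilities $\mu_k=\mathbb E[Y_k(X)]$. The vector $\mu$ ranges over the convex hull $\mathcal M$ of the columns of $Y$. Write $\lambda^*=\max_k\lambda_k$ for any vector $\lambda$, and assume $\mu^*>0$. Let $\Delta_k=\mu^*-\mu_k$, let $\mathcal K^*$ be the set of optimal channels, and fix $k^*\in\mathcal K^*$. The smallest positive gap is $\Delta_{\min}$.

Let $r$ be the rank of $Y$. There are known vectors $v_k$ spanning $\mathbb R^r$ such that $\mu_k=v_k^\top\theta$ for an unknown $\theta$. A row of $Y$ is determined by its entries in $r$ independent columns. Deleting repeated rows if necessary, we therefore assume $K\le2^r$. Then
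$$L:=2+\log(K/r)\in[2,3r].$$

We write $d$ for the Bernoulli KL divergence and set $0\cdot\infty=0$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Definition 1 (Confusing instances).** Let
$$\Lambda=\{\lambda\in\mathcal M:\ \lambda_k=\mu^*\ \text{for all }k\in\mathcal K^*,\ \lambda^*>\mu^*\}.$$
Channel $k$ is *strictly competitive* if $\lambda_k>\mu^*$ for some $\lambda\in\Lambda$. These channels form the set $\mathcal C'$. For $w\ge0$, with $\inf\emptyset=\infty$, put
$$I(w)=\inf_{\lambda\in\Lambda}\sum_{k\notin\mathcal K^*}w_k\,d(\mu_k,\lambda_k),\qquad c(\mu)=\inf\Big\{\sum_{k\notin\mathcal K^*}w_k\Delta_k:\ I(w)\ge1\Big\}.$$

For a unique optimal channel this agrees with [1]. There, $k$ is competitive if
$$\phi_k:=\mathbb E\big[\max\{Y_k(x):Y_{k^*}(x)=Y_{k^*}(X)\}\big]\ge\mu^*,$$
and strictly competitive if $\phi_k>\mu^*$. Indeed, $\phi_k$ is the largest $\lambda_k$ compatible with $\lambda_{k^*}=\mu^*$. It is attained by moving the mass of each level set of $Y_{k^*}$ to a state in that set which maximizes $Y_k$.

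**Example 1.** Take an even number $n$ of states and one channel for each set of $n/2$ states. If $\mu^*<1$ and the optimum is unique, then $C\ge\binom n{n/2}-2$, whereas $r\le n$. Next, take two channels with $Y_2\le Y_1$ and $\mu_1>\mu_2>0$. Then $C=1$ and $\mathcal C'=\emptyset$, so the lower and upper bounds of [1] are $0$ and $O(\log T)$.

### B. The AoI Regret Metric

**Definition 2 (AoI and AoI regret).** Set $a(1)=1$. Let $a(t+1)=1$ after a delivery in slot $t$, and $a(t+1)=a(t)+1$ otherwise. Let $a^*(t)$ be the age when $k^*$ is always used. The AoI regret of a policy is
$$R(T)=\sum_{t=1}^T\mathbb E[a(t)-a^*(t)].$$

In [1] the oracle's total is taken to be its stationary value $T/\mu^*$. That convention lowers $R(T)$ by at most $1/\mu^{*2}$.

## III. Main Results and Discussion

The minimax rate is
$$\Gamma(T,K,r,u)=\min\Big\{uT^3,\ \ T^2,\ \ \frac{r^2}{u^2}+\sqrt{\frac{rLT}{u^3}}\Big\}.$$

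### A. Lower Bounds for Correlated Bandit Instances

**Theorem 1 (Minimax lower bound).** Let $4\le r\le K\le2^r$, $0<u\le1/2$ and $T\ge2$. There is a table with $K$ channels and at most $r$ states on which every policy has an instance with $\mu^*=u$ and
$$R(T)\gtrsim\Gamma(T,K,r,u).$$
This holds even if the policy knows $T$ and $u$.

A policy is *$\alpha$-consistent*, for $\alpha\in(0,1)$, if on every instance of the table it uses sub-optimal channels $O(T^\alpha)$ times in expectation.

**Theorem 2 (Instance-dependent lower bound).** Every $\alpha$-consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge(1-\alpha)\frac{c(\mu)}{\mu^*}.$$
Moreover, $c(\mu)>0$ if and only if $\mathcal C'\ne\emptyset$, and
$$\frac{c(\mu)}{\mu^*}\le\max_{S\subseteq\mathcal C',\ |S|\le r}\ \sum_{k\in S}\frac2{\Delta_k}.\tag{1}$$

### B. Upper Bounds for Correlated Bandit Instances

Both policies take only $Y$ as input, and both are specified in the Appendix.

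*Delivery-Driven Follow-the-Regularized-Leader* (DD-FTRL, Algorithm 1) keeps its sampling distribution fixed until a delivery. The identity of the delivering channel gives an unbiased estimate of $\mu$ divided by the current success probability. The policy therefore needs no knowledge of the scale of $\mu$.

**Theorem 3 (AoI regret under DD-FTRL).** For every table, instance and horizon,
$$R(T)\lesssim\Gamma(T,K,r,\mu^*).$$
If the optimal channel is unique, then also
$$R(T)\lesssim\frac{r\log(KT)}{\Delta_{\min}^2}+\frac{r^2}{\mu^{*2}}.\tag{2}$$

*Probe-When-Fresh* (PWF, Algorithm 2) collects its samples at age one. Before exploring, it checks whether the channels it believes optimal already rule out all others.

**Theorem 4 (AoI regret under PWF).** On every instance,
$$\lim_{T\to\infty}\frac{R(T)}{\log T}=\frac{c(\mu)}{\mu^*}.$$
If $\mathcal C'=\emptyset$, then $\sup_TR(T)<\infty$.

### C. Discussion of Implications

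The product $rL$ increases in $K$ and in $r\le K$. Hence Theorems 1 and 3 determine the minimax regret over tables of rank at most $r$, and also over tables with at most $r$ states. Up to constants there are four regimes.

| Horizon | Minimax AoI regret |
|---|---|
| $\mu^*T\le1$ | $\mu^*T^3$ |
| $1\le\mu^*T\le r$ | $T^2$ |
| $r\le\mu^*T\le r^3/L$ | $r^2/\mu^{*2}$ |
| $\mu^*T\ge r^3/L$ | $\sqrt{rLT/\mu^{*3}}$ |

The plateau in the third row is the price of the first long outages.

For Correlated UCB, the proof in [1] gives the following coefficient of $\log T$, with sums over the competitive sub-optimal channels:
$$8\Big(\frac1{\mu_{\min}}-\frac1{\mu^*}\Big)\sum_k\frac1{\Delta_k^2}\ \ge\ \frac8{\mu^*\mu_{\min}}\sum_k\frac1{\Delta_k}.$$
The statement printed in [1] has an extra factor $\Delta_k$ in each term. Its proof does not supply this factor, and for two unconstrained channels with a small gap the factor would contradict Theorem 2.

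By (1), Theorem 4 improves this coefficient by a factor of at least $4/(\mu^*\mu_{\min})$ and keeps at most $r$ of its terms. In the first system of Example 1, exponentially many terms are replaced by at most $n$. In the second, the regret is bounded. The bound (2) also removes the additive terms of order $K^3/\Delta_{\min}^4$ in [1].

Two policies are necessary. The obstruction is related to the ambiguous instances of [10] and to the classical limit on tests of power one [20].

**Proposition 1.** Consider two channels and three states, in which only channel 1, only channel 2, or neither works. At $\mu=(1/2,1/4)$ we have $\mathcal C'=\emptyset$. If a policy that does not depend on $T$ has bounded regret at $\mu$, then its worst regret over instances with $\lambda^*\ge1/2$, divided by $\sqrt T$, tends to infinity.

## IV. Proofs

### A. Preliminaries

Let $N_k(T)$ count the uses of channel $k$ in the first $T$ slots. The next lemma is a performance-difference identity in the sense of [21].

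**Lemma 1.** Every policy satisfies
$$R(T)=\sum_{t=1}^T\frac{1-(1-\mu^*)^{T-t}}{\mu^*}\,\mathbb E[a(t)\Delta_{k_t}].$$
Consequently $R(T)\le\min\{\mu^*T^3,T^2\}$, and
$$\sum_k\Delta_k\mathbb E N_k(T)-1\le\mu^*R(T)\le\sum_{t=1}^T\mathbb E[a(t)\Delta_{k_t}].\tag{3}$$

*Proof.* Given the past and $k_t$, the mean of $a(t+1)$ is $1+(1-\mu^*)a(t)+\Delta_{k_t}a(t)$. Thus $e_t=\mathbb E[a(t)-a^*(t)]$ satisfies $e_1=0$ and
$$e_{t+1}=(1-\mu^*)e_t+\mathbb E[a(t)\Delta_{k_t}].$$
Solving and summing gives the identity. The bounds follow from $1\le a(t)\le t$, $\Delta_k\le\mu^*$ and $1-(1-\mu^*)^{T-t}\le\min\{1,\mu^*T\}$. ∎

For a distribution $p$ on channels, let $V(p)=\sum_kp_kv_kv_k^\top$. If this matrix is invertible, the numbers $\sigma_k=v_k^\top V(p)^{-1}v_k$ satisfy
$$p_k\sigma_k\le1,\qquad\sum_kp_k\sigma_k=r.\tag{4}$$

**Lemma 2 (Kiefer–Wolfowitz; see [18, Ch. 21]).** If $v_1,\dots,v_K$ span $\mathbb R^r$, there is a distribution $\pi$ with $v_k^\top V(\pi)^{-1}v_k\le r$ for all $k$.

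By Cauchy–Schwarz, every $\theta'\in\mathbb R^r$ then satisfies
$$\max_k(v_k^\top\theta')^2\le r\sum_k\pi_k(v_k^\top\theta')^2.\tag{5}$$

### B. Proof of Theorem 1

**Lemma 3.** Let $4\le r\le K\le2^r$. There are integers $b,q\ge1$ and $J\ge s\ge2$, and $q$-element sets $A_1,\dots,A_J\subseteq[s]$, such that
$$bs+2\le r,\qquad J^b\le K,\qquad b^2s\log(2J/s)\gtrsim rL,$$
and $|A_j\cap A_{j'}|/q\le\min\{2/3,\,2/\sqrt s\}$ for $j\ne j'$.

*Proof.* If $r<9\log K$, take $s=J=2$, the two singletons, and $b=\min\{\lfloor r/2\rfloor-1,\lfloor\log_2K\rfloor\}\ge r/18$. This suffices because $L\le3r$.

Otherwise $r>12$. For a prime $q\ge3$, the graphs of the polynomials of degree at most two over $\mathbb F_q$ form $q^3$ subsets of a set of size $s=q^2$. Each has $q$ points, and any two share at most two.

If $K<r^3$, let $q$ be the largest prime with $q^2\le r-2$. Take $b=1$ and $J=\min\{K,q^3\}$. Bertrand's postulate gives $r\le8q^2$, so $K/r\le64q^4$. Hence $\log(2J/s)\ge\log(2\min\{K/r,q\})\gtrsim L$.

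If $K\ge r^3$, let $q$ be the largest prime with $q^2/\log q\le r/\log K$. Then $3\le q\le r$, and Bertrand's postulate gives $q^2/\log q\ge r/(4\log K)$. Take $J=q^3$ and $b=\lfloor\log K/(3\log q)\rfloor\ge1$. Then $bs\le r/3$ and $b^2s\log q\ge r\log K/144\gtrsim rL$. ∎

*Proof of Theorem 1.* In both constructions below, we reach $K$ channels by repeating rows, and we identify each copy with its original.

*The start-up term.* Take $r-1$ channels, each working in a single state of its own, and one blocked state in which none works. Choose $f\in[r-1]$ uniformly. Give the state of channel $f$ probability $u$, and the blocked state probability $1-u$.

Until its first delivery, the policy behaves as it would on feedback consisting only of failures. Its choices on that feedback are independent of $f$. Therefore
$$\mathbb P(a(t)=t,\ k_t\ne f)\ge1-\frac{u(t-1)+1}{r-1}\ge\frac13\qquad\text{if }t-1\le\frac{r-1}{3u}.$$
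In Lemma 1, keep the terms with $t\le\min\{\lfloor T/2\rfloor,\lceil(r-1)/(3u)\rceil\}$. On average over $f$,
$$R(T)\gtrsim\min\{1,uT\}\min\{T,r/u\}^2=\min\{uT^3,T^2,r^2/u^2\}.$$

If $T<rL/u$, then $\sqrt{rLT/u^3}\le3r^2/u^2$ and we are done. It remains to obtain the bound $\sqrt{rLT/u^3}$ for $T\ge rL/u$.

*The square-root term.* Use the sets of Lemma 3. The states are a clear state in which all channels work, a blocked state, and the pairs $(i,y)\in[b]\times[s]$. Channels are vectors $k\in[J]^b$. Channel $k$ works in state $(i,y)$ exactly when $y\in A_{k(i)}$.

Put $\delta=(\kappa/b)\sqrt{urL/T}$. By Lemma 3, an absolute constant $0<\kappa\le1/2$ can be chosen so that
$$\frac{24\delta^2T}{us}\le\frac18\log\frac{2J}s.\tag{6}$$
Note that $b\delta\le u/2$.

For a uniform $f\in[J]^b$, give mass $\delta/q$ to each $(i,y)$ with $y\in A_{f(i)}$. Give mass $u-b\delta$ to the clear state and $1-u$ to the blocked state. Then $\mu^*=\mu_f=u$ and
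$$\Delta_k\ge\tfrac\delta3\,|\{i:k(i)\ne f(i)\}|.\tag{7}$$

Fix $i$ and the other coordinates of $f$. Let $P_j$ be the law of the interaction when $f(i)=j$. Let $P_0$ be the law when the mass of block $i$ is moved to the blocked state.

Let $E_j$ be the event that $k_t(i)=j$ in more than $T/(\lfloor s/2\rfloor+1)$ of the first $T$ slots. This threshold is at most $\min\{T/2,2T/s\}$. At most $\lfloor s/2\rfloor$ of these events can occur together, so
$$\bar Q:=\frac1J\sum_jP_0(E_j)\le y_0:=\frac s{2J}\le\frac12.$$

To compare $P_j$ with $P_0$, stop after slot $T$, or just before observing the outcome of the choice that makes $E_j$ occur, whichever is earlier. All means lie in $[u/2,u]$, where $d(x,y)\le4(x-y)^2/u$. At most $2T/s$ observations have means differing by $\delta$. In the others, the means differ by at most $2\delta/\sqrt s$. By the chain rule, the divergence from the stopped $P_j$ to the stopped $P_0$ is at most $24\delta^2T/(us)$.

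Put $\bar P=J^{-1}\sum_jP_j(E_j)$. Data processing, joint convexity and (6) give $d(\bar P,\bar Q)\le\frac18\log(1/y_0)$.

Now $d(3/4,1/2)\ge1/8$, and for $y\le1/2$ the derivative of $d(3/4,y)$ with respect to $\log(1/y)$ is at least $1/2$. So $d(3/4,y_0)>\frac18\log(1/y_0)$, which forces $\bar P<3/4$. Thus, for each $i$, the expected number of slots with $k_t(i)\ne f(i)$ is at least $T/8$.

Finally, let $j_0=\lfloor1/(32u)\rfloor$. Since $T\ge8/u\ge16$, we have $j_0\le T/256$. Discard the slots with $a(t)\le j_0$ or $T-t\le j_0$. For $t>j_0$ we have $\mathbb P(a(t)\le j_0)\le j_0u$. The expected number discarded is therefore at most $2j_0+1+T/32\le13T/128$.

For each $i$, at least $3T/128$ slots with $k_t(i)\ne f(i)$ remain in expectation. In these slots $a(t)\ge1/(32u)$ and $1-(1-u)^{T-t}\ge1-e^{-1/32}$. By Lemma 1 and (7), on average over $f$,
$$R(T)\gtrsim b\delta T/u^2=\kappa\sqrt{rLT/u^3}.\qquad∎$$

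### C. Proof of Theorem 2

If $\Lambda=\emptyset$, then $c(\mu)=0$ and there is nothing to prove. Otherwise, call $\lambda\in\Lambda$ *regular* if every $d(\mu_k,\lambda_k)$ is finite. Moving $\lambda$ slightly toward $\mu$ keeps it in $\Lambda$, makes it regular, and increases no divergence. So $I$ is an infimum over regular points. A single regular point keeps all feasible $w$ away from zero, and hence $c(\mu)>0$.

Fix a regular $\lambda$. The Bretagnolle–Huber inequality and the divergence decomposition [18, Chs. 14–15] give, for every event $A$ of the first $T$ slots,
$$\mathbb P_\mu(A)+\mathbb P_\lambda(A^c)\ge\tfrac12\exp\Big(-\sum_k\mathbb E_\mu N_k(T)\,d(\mu_k,\lambda_k)\Big).$$
Let $A$ be the event that $\mathcal K^*$ is used in at most $T/2$ slots. All of $\mathcal K^*$ is sub-optimal under $\lambda$, so both probabilities are $O(T^{\alpha-1})$ by Markov's inequality. Every finite limit point $w$ of $(\mathbb E_\mu N_k(T)/\log T)_{k\notin\mathcal K^*}$ therefore has $I(w)\ge1-\alpha$. The lower bound follows from (3) and the homogeneity of $I$.

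For (1), apply Lemma 2 to the vectors $v_k/\Delta_k$, $k\in\mathcal C'$, within their span. Let $r'\le r$ be its dimension and $\pi'$ the resulting design. By (4), $\sigma_k=r'$ on the support of $\pi'$. So the numbers $y_k=r'\pi'_k$ lie in $[0,1]$ and sum to $r'$.

Given $\lambda\in\Lambda$, move it toward $\mu$ until $\max_{k\in\mathcal C'}\lambda_k=\mu^*$. This increases no divergence, and (5) gives
$$\sum_{k\in\mathcal C'}y_k(\lambda_k-\mu_k)^2/\Delta_k^2\ge1.$$
Since $d(x,y)\ge(x-y)^2/(2\max\{x,y\})$, the allocation $w_k=2\mu^*y_k/\Delta_k^2$ is feasible. Its cost is $2\mu^*\sum_ky_k/\Delta_k$, which proves (1). ∎

### D. Proof of Theorem 3

We use the notation of Algorithm 1. Let $t_i$ be the first slot of round $i$, and let $\mathbb E_i$ condition on the history before that slot. Put
$$\bar\mu_i=\langle p_i,\mu\rangle,\qquad x_i=\mu^*/\bar\mu_i,\qquad h=\mu^*/\langle\pi,\mu\rangle.$$
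A round costs about $x_i(x_i-1)/\mu^{*2}$ in AoI regret. Lemma 4 bounds the first moments of the $x_i$, and Lemmas 5 and 6 supply the second moments.

By (5), $\mu^{*2}\le r\sum_k\pi_k\mu_k^2\le r\mu^*\langle\pi,\mu\rangle$. Therefore
$$h\le r,\qquad1\le x_i\le h/\omega_i\le r/\gamma_i\le r\sqrt{17i}.\tag{8}$$

The delivering channel $j_i$ equals $j$ with probability $p_{i,j}\mu_j/\bar\mu_i$. Let $\sigma_k=v_k^\top V(p_i)^{-1}v_k$, which is at most $r/\gamma_i$ because $p_i\ge\gamma_i\pi$. Then
$$\mathbb E_ig_{i,k}=\mu_k/\bar\mu_i,\qquad\mathbb E_ig_{i,k}^2\le x_i\sigma_k,\qquad|g_{i,k}|\le\sqrt{\sigma_kr/\gamma_i}\le r/\gamma_i.\tag{9}$$
For a fixed $k$, the difference $D_i=g_{i,k^*}-g_{i,k}$ thus satisfies
$$\mathbb E_iD_i=x_i\Delta_k/\mu^*,\qquad\mathbb E_iD_i^2\le4x_ir/\gamma_i,\qquad|D_i|\le2r/\gamma_i.\tag{10}$$

The maximizer $q_i$ has positive coordinates, since $\psi'(0+)=\infty$. So there is a multiplier $\zeta_i$ with
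$$\zeta_i-G_{i-1,k}=(L/\eta_i)(rq_{i,k})^{-1/L}>0\qquad\text{for all }k.\tag{11}$$

**Lemma 4 (First moments).** For all $n$, $\ \sum_{i\le n}\mathbb E[x_i-1]\lesssim\sqrt{rLn}+r^2$.

*Proof.* Let $\Phi_i(G)$ be the maximum in Step 1 with $G$ in place of $G_{i-1}$. Fix a round, drop its index, and let $z_k$ be the quantity in (11).

Since $p\ge q/2$, (4) gives $q_k\sigma_k\le2$ and $\sum_kq_k\sigma_k\le2r$. We claim that
$$L|g_k|/z_k=\eta(rq_k)^{1/L}|g_k|\le1/2.$$
If $rq_k\le1$, this follows from (9). Otherwise,
$$(rq_k)^{1/L}|g_k|\le\sqrt{rq_k\sigma_kr/\gamma}\le r\sqrt{2/\gamma}\le r/\gamma.$$

For $z>0$ let $F(z)=\max_{y\ge0}\{\psi(y)/\eta-zy\}$, so that $-F'(z)=r^{-1}(\eta z/L)^{-L}$. Relaxing the simplex constraint with multiplier $\zeta$ gives $\Phi(G+g)\le\zeta+\sum_kF(z_k-g_k)$, with equality at $g=0$. For $|Ly|\le1/2$ we have $|(1-y)^{-L}-1|\le2L|y|$. Hence
$$\Phi(G+g)-\Phi(G)\le\sum_kq_k\int_0^{g_k}(1-y/z_k)^{-L}\,dy\le\langle q,g\rangle+\eta\sum_kq_k(rq_k)^{1/L}g_k^2.$$

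The first term on the right has conditional mean $\langle q,\mu\rangle/\bar\mu\le(1-2\omega)^{-1}\le1+4\omega$. The second has conditional mean at most
$$\eta x\sum_kq_k\sigma_k(1+rq_k)\le4r\eta x=2\gamma x.$$

On the simplex, $0\le\sum_k\psi(q_k)\le\frac{L^2}{L-1}(K/r)^{1/L}\le2eL$. It follows that $\Phi_n(G_n)\ge G_{n,k^*}$, that $\Phi_1(0)\le2eL/\eta_1$, and that $\Phi_i-\Phi_{i-1}\le2eL(\eta_i^{-1}-\eta_{i-1}^{-1})$. Telescoping and using $\mathbb E_ig_{i,k^*}=x_i$, we get
$$\sum_{i\le n}(1-2\gamma_i)\,\mathbb E[x_i-1]\le\frac{4erL}{\gamma_n}+\sum_{i\le n}(4\omega_i+2\gamma_i).$$
To finish, use $\gamma_i\le1/4$, $\sum_{i\le n}\gamma_i\le2\sqrt{rLn}$, $\sum_i(2+i/r^2)^{-2}\le r^2/2$ and $L\le3r$. ∎

Call a channel *poor* if $\mu_k\le\mu^*/2$.

**Lemma 5 (Late rounds).** There is an absolute integer $A_0$ such that
$$\sum_{i>A_0r^2}\mathbb E[x_i^2\mathbf 1\{x_i>5\}]\lesssim r^2.$$

*Proof.* Fix $n\ge A_0r^2$ and a poor channel $k$, and let $\xi=\gamma_n/(16r)$. By (10) and the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$,
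$$\mathbb E_ie^{-\xi D_i}\le1-\xi x_i/4\le e^{-\xi/4}\qquad(i\le n).$$
Hence $\mathbb P(G_{n,k^*}-G_{n,k}\le n/8)\le e^{-n\gamma_n/(128r)}$.

Put $y_n=\sqrt{Ln/r}\ge\sqrt{A_0rL}$. Both $L$ and $\log K$ are at most $3\sqrt{rL}$. So for a large enough absolute $A_0$,
$$\gamma_{n+1}\ge\sqrt{rL/(2n)},\qquad\eta_{n+1}n/8\ge eL,\qquad K^2\le e^{y_n/400}.$$

Outside an event of probability at most $Ke^{-y_n/200}\le K^{-1}e^{-y_n/400}$, every poor $k$ has $G_{n,k^*}-G_{n,k}>n/8$. In that case (11) gives $q_{n+1,k}\le e^{-L}/r=e^{-2}/K$ for every poor $k$. Thus $\bar\mu_{n+1}\ge(1-e^{-2})\mu^*/4$, and $x_{n+1}\le5$.

On the exceptional event, (8) gives $x_{n+1}^2\le r^2y_n^2$. The sum in the lemma is therefore at most
$$\frac{r^2}K\sum_ny_n^2e^{-y_n/400}\lesssim\frac{r^2}K\cdot\frac rL\le r^2.\qquad∎$$

The next lemma gives the sharp start-up cost. A design that rarely delivers causes long outages, but each of its deliveries is correspondingly more informative. The two effects cancel.

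**Lemma 6 (Early rounds).** $\ \sum_{i\le A_0r^2}\mathbb E[x_i^2]\lesssim r^2$.

*Proof.* In these rounds $\omega_i\ge\omega:=(2+A_0)^{-2}$. If the backup $\ell_i$ is not poor, then $x_i\le2/\omega$. Such rounds contribute $\lesssim r^2$.

Round $i$ ends in a design slot with conditional probability $\omega_ix_i/h$. By (8),
$$x_i^2\le\frac{h^2}{\omega^2}\cdot\frac{\omega_ix_i}h.$$
Let $\ell^{(n)}$ be the backup after $n$ deliveries in design slots. For each $n$, at most one round starts with $n$ such deliveries and ends with another. Hence the rounds with a poor backup contribute at most
$$\frac{h^2}{\omega^2}\sum_{n\ge0}\mathbb P(\ell^{(n)}\text{ is poor}).\tag{12}$$

Given the past and given that a round ends in a design slot, its delivering channel has the fixed law $\pi_j\mu_j/\langle\pi,\mu\rangle$. These channels can therefore be generated as an i.i.d. sequence $j'_1,j'_2,\dots$. Let $Z_n=V(\pi)^{-1/2}v_{j'_n}$, and let $\bar Z_n$ be the average of the first $n$ of these vectors. Then
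$$\|Z_n\|\le\sqrt r,\qquad v_k^\top V(\pi)^{-1/2}\,\mathbb EZ_1=\mu_k/\langle\pi,\mu\rangle.$$

The backup $\ell^{(n)}$ maximizes $v_k^\top V(\pi)^{-1/2}\bar Z_n$. If it is poor, Cauchy–Schwarz gives $h/2\le2\sqrt r\,\|\bar Z_n-\mathbb EZ_1\|$.

Expand the expected fourth power of the norm of the centered sum. Terms in which some index occurs only once vanish. At most $3n^2$ terms remain, and each is at most $16r^2$. So $\mathbb E\|\bar Z_n-\mathbb EZ_1\|^4\le48r^2/n^2$, and Markov's inequality gives
$$\mathbb P(\ell^{(n)}\text{ is poor})\lesssim\min\{1,\ r^4/(h^4n^2)\}.$$
Since $h\le r$, these probabilities sum to $\lesssim r^2/h^2$. Substituting in (12) proves the lemma. ∎

In a late round with $x_i\le5$ we have $x_i(x_i-1)\le5(x_i-1)$. Lemmas 4–6 therefore give
$$\sum_{i\le n}\mathbb E[x_i(x_i-1)]\lesssim\sqrt{rLn}+r^2.\tag{13}$$

**Lemma 7 (From rounds to slots).**
$$R(T)\lesssim\frac1{\mu^{*2}}\sum_i\mathbb E[\mathbf 1\{t_i\le T\}x_i(x_i-1)]+\frac r{\mu^*}.$$

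*Proof.* Every factor of $W_i(k,j,s)$ lies in $[1/2,3/2]$, so pauses are finite. If $W_i(k,j,s)>1$, then $\sum_{n\le i}\gamma_n(g_{n,k}-g_{n,j})>0$. Hence at most one channel can be certified during a pause.

For sub-optimal $k$, the sequence $W_i(k,k^*,s)$ is a nonnegative supermartingale starting at 1. Let $\mathcal E_t$ be the event that one of these sequences, for some $s\ge2$, ever reaches $2^sKt^4$. The maximal inequality and a union bound give $\mathbb P(\mathcal E_t)\le t^{-4}$.

By (3), it suffices to charge $a(t)\Delta_{k_t}/\mu^*$ to slot $t$. A paused slot is charged at most $t\mathbf 1_{\mathcal E_t}$. These charges have total expectation $\lesssim1$.

The conditional expected charge of round $i$ is
$$\frac{\mu^*-\bar\mu_i}{\mu^*}\sum_{j\ge1}(a(t_i)-1+j)(1-\bar\mu_i)^{j-1}=\frac{x_i(x_i-1)}{\mu^{*2}}+\frac{(a(t_i)-1)(x_i-1)}{\mu^*}.$$

When round $i-1$ ends, the age resets to one. At that moment $t_i$, $x_i$ and the channel of the coming pause are already determined. If the pause is empty or uses an optimal channel, the conditional mean of $a(t_i)-1$ is at most $1/\mu^*$. The second term is then at most the first in conditional expectation.

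Otherwise $\mathcal E_{t_i-1}$ holds. By (8) and $i\le t_i$, the second term is then at most $5rt_i^{3/2}/\mu^*$. At most one round starts in each slot, so these cases contribute at most
$$\sum_{t\ge2}\frac{5rt^{3/2}}{\mu^*(t-1)^4}\lesssim\frac r{\mu^*}.\qquad∎$$

*Proof of Theorem 3.* The event $t_i\le T$ requires $i-1$ deliveries in $T$ slots. For $i>n:=\lceil e^2\mu^*T\rceil$, its probability is at most $\binom T{i-1}(\mu^*)^{i-1}\le e^{-(i-1)}$. By (8), these rounds contribute $\lesssim r^2$ to the sum in Lemma 7. Applying (13) to the other rounds gives
$$R(T)\lesssim\sqrt{rLT/\mu^{*3}}+r^2/\mu^{*2}.$$
Together with Lemma 1, this is the first claim.

For (2), let $\epsilon=\Delta_{\min}/\mu^*$. We may assume $\epsilon\ge1/T$, since otherwise $R(T)\le T^2\le\Delta_{\min}^{-2}$. Choose $s$ with $\xi=2^{-s}\in(\epsilon/32,\epsilon/16]$. For $k\ne k^*$, (10) and the inequality $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$ give
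$$\mathbb E_i\big(1+\xi\gamma_iD_i/r\big)^{-1}\le1-(\xi\epsilon-8\xi^2)\gamma_ix_i/r\le e^{-\epsilon^2\gamma_i/(64r)}.$$

If $W_n(k^*,k,s)\ge2^sKT^4$ for all $k\ne k^*$, then $t_{n+1}>T$. By Markov's inequality applied to $1/W_n$,
$$\mathbb P(t_{n+1}\le T)\le32K^2T^5e^{-\epsilon^2n\gamma_n/(64r)}.$$

Put $H=64r\epsilon^{-2}\log(32K^2T^7)$ and $n=\lceil16rL+2H^2/(rL)\rceil$. Then $n\gamma_n\ge\sqrt{rLn/2}\ge H$, so this probability is at most $T^{-2}$. By (8), the rounds $n<i\le T$ contribute at most $17r^2$ to the sum in Lemma 7. By (13), the first $n$ rounds contribute $\lesssim H+r^2$. This proves (2). ∎

### E. Proof of Theorem 4

We use the notation of Algorithm 2 and assume that some channel is sub-optimal. Constants in this subsection may depend on $Y$ and $\mu$.

Call a nonempty set $S\subseteq\mathcal K^*$ *sufficient* if no $\lambda\in\mathcal M$ that equals $\mu^*$ on $S$ has $\lambda^*>\mu^*$. Thus $\mathcal K^*$ is sufficient exactly when $\Lambda=\emptyset$.

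Call $\nu\in[0,1]^K$ *$m$-accurate* if it is within $m^{-1/8}$ of $\mu$ in every coordinate, within $1/m$ on $\mathcal K^*$, and equal to $\mu$ wherever $\mu_k\in\{0,1\}$.

**Lemma 8.**

(a) For all large $m$ the following holds. If $\emptyset\ne S\subseteq\mathcal K^*$ and $|\nu_k-\mu^*|\le1/m$ on $S$, then $\Lambda_m(S,\nu)=\emptyset$ if and only if $S$ is sufficient.

(b) If $\Lambda\ne\emptyset$, then $I_m(w;\mathcal K^*,\nu)\to I(w)$, uniformly over $m$-accurate $\nu$ and over $w$ in bounded sets.

*Proof.* Hoffman's bound [22] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints. So any $\lambda\in\Lambda_m(S,\nu)$ is within $O(1/m)$ of some $\lambda'\in\mathcal M$ that equals $\mu^*$ on $S$. For large $m$,
$$\lambda'^*\ge\mu^*+m^{-1/2}-O(1/m)>\mu^*,$$
so $S$ is not sufficient. Conversely, a fixed witness that $S$ is not sufficient belongs to $\Lambda_m(S,\nu)$ for all large $m$. This proves (a).

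For (b), take any sequence $m\to\infty$ with $m$-accurate $\nu^m$ and $w^m\to w$. A regular $\lambda\in\Lambda$ eventually lies in $\Lambda_m(\mathcal K^*,\nu^m)$, and $d(\nu_k^m,\lambda_k)\to d(\mu_k,\lambda_k)$. Hence $\limsup I_m(w^m;\mathcal K^*,\nu^m)\le I(w)$.

By the proof of (a), every limit point $\lambda$ of near-minimizers lies in the closure of $\Lambda$. The function $d$ is jointly lower semicontinuous, and $d(\mu_k,\cdot)$ is continuous as a map into $[0,\infty]$. So the corresponding $\liminf$ is at least $I(w)$.

The same two steps show that $I(w^m)\to I(w)$. Compactness gives uniform convergence. ∎

*Proof of Theorem 4.* We proceed in four steps.

*Step 1: concentration.* Generate the probe outcomes of the channels as independent i.i.d. sequences, with running means $\hat\mu_k(n)$. At the end of epoch $m$, both $\tau_k$ and $n_k$ are at most $2m^3$. Let $\mathcal F_m$ be the event that

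- $|\hat\mu_k(n)-\mu_k|\le1/m$ for all $k$ and all $m^3\le n\le2m^3$; and
- $\sum_kn_kd(\hat\mu_k(n_k),\mu_k)<m+\sqrt m$ for all vectors of counts in $[2m^3]^K$.

Let $\mathcal G_m\subseteq\mathcal F_m$ require in addition that $|\hat\mu_k(n)-\mu_k|\le m^{-1/8}$ for all $k$ and $\sqrt m\le n\le2m^3$.

We have $\mathbb P(\hat\mu_k(n)=y)\le e^{-nd(y,\mu_k)}$. This, Hoeffding's inequality, and union bounds over counts and values give
$$\mathbb P(\mathcal F_m^c)\le\mathrm{poly}(m)e^{-m-\sqrt m},\qquad\mathbb P(\mathcal G_m^c)\le\mathrm{poly}(m)e^{-2m^{1/4}}.$$

Let $m\ge m_0$, with $m_0$ large. On $\mathcal G_m$, every refresh sets $S=\mathcal K^*$.

On $\mathcal F_m$, the epoch ends with $S\subseteq\mathcal K^*$. This is immediate if the algorithm's Step 4 refreshes $S$. Otherwise, a sub-optimal member of $S$ would put $\mu$ in $\Lambda_m(S,\hat\mu)$. That set would then be nonempty and $I_m(n;S,\hat\mu)<m+\sqrt m$, so neither test could have passed.

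Call epoch $m$ *good* if $m>m_0$ and $\mathcal G_{m-1}\cap\mathcal G_m$ holds. Throughout a good epoch, $S\subseteq\mathcal K^*$. The index $B$ of the last epoch that is not good has finite moments of all orders.

*Step 2: the cost of cycles.* A uniformly random channel delivers with probability at least $\mu^*/K$. The conditional expectation of $\sum_ta(t)\Delta_{k_t}$ over one Cycle$(k)$ in epoch $m$ is therefore at most
$$\Delta_k+O(m^4)\big(\mathbf 1\{\min S\notin\mathcal K^*\}+(1-\mu^*)^{m^2-1}\big).$$

Epoch $m$ has at most $2Km^3$ probes, and their anchors are optimal if the epoch is good. It has $\lceil e^m\rceil$ other cycles, and their first channel and anchor are optimal on $\mathcal F_m$. So all terms other than the first slots of probes have a finite total expectation.

Slot $T$ occurs no later than epoch $M=\lfloor\log T\rfloor+1$. Write $n_k^{(M)}$ for the counts at the end of that epoch. By (3),
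$$\mu^*R(T)\le\sum_k\Delta_k\mathbb En_k^{(M)}+O(1).\tag{14}$$

*Step 3: the case $\Lambda=\emptyset$.* Let epoch $m$ be good. In epoch $m-1$, either the first test passed or $S$ was set to $\mathcal K^*$. In both cases that epoch ended with a sufficient set, by Lemma 8(a). Epoch $m$ therefore passes the first test and probes only optimal channels. Hence $n_k^{(M)}\le2B^3$ for sub-optimal $k$, and (14) is bounded.

*Step 4: the case $\Lambda\ne\emptyset$.* Fix $0<\epsilon\le1/8$, and choose $w^\circ$ with $I(w^\circ)>1$ and $\sum_kw^\circ_k\Delta_k<c(\mu)+\epsilon$. We enlarge $m_0$ as needed, depending on $\epsilon$.

In a good epoch, the estimates used in the algorithm's Step 3 are $m$-accurate. By Lemma 8(b), $w^\circ$ rounded up to the grid is feasible. The estimated gaps converge to the true ones, so the chosen increment $w$ satisfies
$$\sum_kw_k\Delta_k\le c(\mu)+2\epsilon.$$
In particular, it lies in a fixed bounded box. Lemma 8(b) then gives $I(w)\ge1-\epsilon$.

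The function $I$ is concave, so any average of such increments also has $I\ge1-\epsilon$. The function $I_m$ is monotone and homogeneous. Consequently, once $N$ increments have been added in good epochs, the test statistic in a good epoch is at least $N(1-2\epsilon)$.

It follows that $2m$ increments suffice, so the algorithm's Step 4 makes no probes in a good epoch. It also follows that the good epochs up to $M$ add at most $1+(M+\sqrt M)/(1-2\epsilon)$ increments in total. Therefore
$$\sum_k\Delta_kn_k^{(M)}\le K(2B^3+\sqrt M+1)+(c(\mu)+2\epsilon)\Big(1+\frac{M+\sqrt M}{1-2\epsilon}\Big).$$

Substitute in (14), let $T\to\infty$, and then let $\epsilon\to0$. This gives $\limsup R(T)/\log T\le c(\mu)/\mu^*$.

By (3), PWF is then $\alpha$-consistent for every $\alpha$. Theorem 2 supplies the matching lower limit. ∎

### F. Proof of Proposition 1

Represent the run by a random seed and one i.i.d. outcome sequence per channel. By (3), bounded regret at $\mu$ gives an integer $M$ such that $E=\{N_2(\infty)\le M\}$ has $\mathbb P_\mu(E)\ge1/2$.

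Fix $B>0$ and take $T$ so large that $\epsilon=B/\sqrt T\le1/8$. Let $\lambda=(1/2-\epsilon,1/2+\epsilon)$. The event $E_T=\{N_2(T)\le M\}$ contains $E$. It depends only on the seed, the first $T$ outcomes of channel 1, and the first $M$ outcomes of channel 2.

Each outcome of channel 2 has likelihood ratio at least $1/2$. Let $Z_T$ be the likelihood ratio of the $T$ outcomes of channel 1. Then
$$\mathbb P_\lambda(E_T)\ge2^{-M}\mathbb E_\mu[Z_T\mathbf 1_E],\qquad\mathbb E_\mu Z_T^2=(1+4\epsilon^2)^T\le e^{4B^2}.$$

If an event $E'$ depends on the seed and a fixed finite number of outcomes, then $\mathbb E_\mu[Z_T\mathbf 1_{E'}]\to\mathbb P_\mu(E')$. Approximating $E$ by such events and using Cauchy–Schwarz gives the same convergence for $E$. Hence $\liminf\mathbb P_\lambda(E_T)\ge2^{-M-1}$.

On $E_T$, channel 1 is used at least $T-M$ times, and its gap under $\lambda$ is $2\epsilon$. By (3), the regret at $\lambda$ satisfies $\liminf R(T)/\sqrt T\ge2^{-M}B$. Since $B$ is arbitrary, the claim follows. ∎

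## V. Conclusions and Future Work

The worst-case AoI regret of correlated channels depends on the rank of the table and on the best channel. The number of channels enters only through $\log(K/r)$, and the worst channel plays no role. On a fixed instance, the optimal coefficient of $\log T$ is $c(\mu)/\mu^*$, and a consistent policy can have bounded regret exactly when no channel is strictly competitive.

Our absolute constants are large, the guarantee for PWF is asymptotic, and we have not evaluated either policy by simulation. The bound (2) is quadratic in $1/\Delta_{\min}$, whereas (1) is linear. It remains open whether a minimax-optimal policy can have a finite-time bound with the coefficient in (1).

## Appendix

Ties are broken by any fixed rule.

### Algorithm 1: Delivery-Driven FTRL (DD-FTRL)

Let $\pi$ be the design of Lemma 2, and define
$$\gamma_i=\sqrt{\frac{rL}{i+16rL}},\qquad\eta_i=\frac{\gamma_i}{2r},\qquad\omega_i=\max\Big\{\gamma_i,\ \Big(2+\frac i{r^2}\Big)^{-2}\Big\},$$
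$$\psi(y)=\frac{L^2}{(L-1)r}(ry)^{1-1/L}.$$

Initialize $G_0=0\in\mathbb R^K$ and $U=0\in\mathbb R^r$. For $i=1,2,\dots$:

1. Let $q_i$ maximize $\langle q,G_{i-1}\rangle+\eta_i^{-1}\sum_k\psi(q_k)$ over distributions $q$ on $[K]$.
2. Let the *backup* $\ell_i$ maximize $v_k^\top V(\pi)^{-1}U$ over $k$.
3. *Round $i$.* In each slot until a delivery, independently draw a channel from $q_i$ with probability $1-2\omega_i$, draw it from $\pi$ with probability $\omega_i$ (a *design slot*), or use $\ell_i$ with probability $\omega_i$. Let $p_i$ be this mixture, and let $j_i$ be the channel that delivers.
4. Set $g_{i,k}=v_k^\top V(p_i)^{-1}v_{j_i}$ and $G_i=G_{i-1}+g_i$. If the delivery occurred in a design slot, add $v_{j_i}$ to $U$.
5. *Pause.* Define
$$W_i(k,j,s)=\prod_{n\le i}\Big(1+2^{-s}\frac{\gamma_n}r(g_{n,k}-g_{n,j})\Big).$$
Channel $k$ is *certified* in slot $t$ if for every $j\ne k$ there is an integer $s\ge2$ with $W_i(k,j,s)\ge2^sKt^4$. As long as some channel is certified in the current slot, use it and do not record the outcome.

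### Algorithm 2: Probe-When-Fresh (PWF)

The policy keeps a nonempty set $S$, initially $[K]$, and targets $\tau_k$, initially zero. In epoch $m$ it uses three operations.

- *Cycle$(k)$* starts at age one and ends at the next delivery. It uses $k$ at age one, the *anchor* $\min S$ at ages $2,\dots,m^2$, and a fresh uniformly random channel at each larger age.
- A *probe* of $k$ is a Cycle$(k)$ whose first outcome is recorded. Let $n_k$ be the number of probes of $k$ so far, $\hat\mu_k$ the mean of their recorded outcomes, and $\hat\Delta_k=\max_j\hat\mu_j-\hat\mu_k$.
- A *refresh* sets $S=\{k:\hat\Delta_k\le2m^{-1/8}\}$.

Define
$$\Lambda_m(S,\nu)=\Big\{\lambda\in\mathcal M:\ \max_{k\in S}|\lambda_k-\nu_k|\le\frac1m,\ \ \lambda^*\ge\min_{k\in S}\lambda_k+\frac1{\sqrt m}\Big\},$$
$$I_m(w;S,\nu)=\inf_{\lambda\in\Lambda_m(S,\nu)}\sum_{k\notin S}w_k\,d(\nu_k,\lambda_k).$$

For epochs $m=1,2,\dots$:

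1. Probe each $k\in S$ until $n_k\ge m^3$. If $\Lambda_m(S,\hat\mu)=\emptyset$, go to Step 5.
2. Probe every channel until $n_k\ge\sqrt m$. Refresh $S$. Then probe each $k\in S$ until $n_k\ge m^3$.
3. Choose $w\in\{0,\frac1m,\frac2m,\dots,m\}^{[K]\setminus S}$ to minimize $\sum_kw_k\hat\Delta_k$ subject to $I_m(w;S,\hat\mu)\ge1$. Take $w=0$ if this is infeasible. While $I_m(n;S,\hat\mu)<m+\sqrt m$, but at most $2m$ times, add the increment $w$ to $\tau$ and probe every channel until $n_k\ge\tau_k$.
4. If still $I_m(n;S,\hat\mu)<m+\sqrt m$, probe every channel until $n_k\ge m^3$ and refresh $S$.
5. Run Cycle$(\min S)$ a total of $\lceil e^m\rceil$ times.
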